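# A Short Proof and a Correction of the Identifiability Theorem for Compressed Blind-Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressive sparse multichannel blind deconvolution (S-MBD), sparse filters driven by one unknown source must be recovered from a few samples of their filtered outputs. Tolooshams, Mulleti, Ba, and Eldar stated necessary and sufficient spark conditions for this problem. We give a short, self-contained proof by viewing the compression filter as a linear functional on polynomials. Sufficiency then rests on a one-line identity. The published statement cannot be proved verbatim. Its sufficient part assumes either a coprimeness condition on the filters or an endpoint condition on the source, and the second alternative is false. The first holds when the common factor in the coprimeness condition may be rational, as the original proof requires, and fails when that factor must have finite length. Finally, we prove a converse: no weaker assumption on the source and the filters makes the spark condition sufficient.

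## I. Introduction

Receiver arrays in radar, sonar, and ultrasound record echoes of one pulse from a few reflectors. Each recording is the convolution of the pulse with a sparse filter, and the pulse is often unknown. Since every stored sample has a cost, one would like to determine the filters from a small part of the data.

Xu et al. [3] identified coprime channels by using the cross-relation between pairs of outputs. Mulleti et al. [2] combined this idea with sparsity. They noted that the cross-difference of two $L$-sparse solutions has at most $2L^2$ non-zero entries, and deduced identifiability from $2L^2$ Fourier samples per channel. They acquire these samples with a discrete sum-of-sincs (D-SoS) filter.

Tolooshams et al. [1, Theorem 1] allowed an arbitrary compression filter, subject to a spark condition. Theirs is the only proof of this theorem that we know. It passes from equality of truncated convolutions to equality of full convolutions, and refers to [2] for the cross-relation and for the concluding step. The passage to full convolutions is invalid. This raises two questions: can one argue directly from the retained samples, and under exactly which assumptions does the theorem hold?

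### A. Contributions

We answer both questions.

- We prove the necessary condition, the sufficient condition under sparse coprimeness, and the measurement count of [1] (Theorem 1). The proof quotes no earlier result. The sparse cross-difference comes from [2], [3] and is also used in [1]. What we add is its treatment in one line from the compressed samples alone.
- We show that what we do not prove is false. Example 1 refutes both the endpoint alternative and the finite-length reading of sparse coprimeness. Example 2 shows that the necessary condition must be read as a worst-case statement.
- We show that our form of sparse coprimeness is the weakest assumption under which the spark condition guarantees identifiability (Theorem 2).

### B. Notations and Organizations

Vectors are real and indexed from zero. We identify $\mathbf v$ with the polynomial $V(t)=\sum_i\mathbf v[i]t^i$, so that convolution becomes multiplication. A vector is $k$-sparse if its number $\|\mathbf v\|_0$ of non-zero entries is at most $k$. The inequality $\operatorname{Spark}(\mathbf A)>k$ means that $\mathbf A$ annihilates no non-zero $k$-sparse vector.

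Section II states the model and Section III proves the theorem. Section IV contains the counterexamples and the converse. The Appendix constructs compression filters that meet the spark conditions.

## II. Problem Formulation

There are $N\ge2$ outputs
$$\mathbf y^n=\mathbf s_0*\mathbf x^n,\qquad n=1,\dots,N,$$
each of length $M_y=M_{s_0}+M_x-1$. We write $S$ and $X_n$ for the polynomials of the source $\mathbf s_0$ and the filter $\mathbf x^n$. For an integer $L\geq1$, the assumptions are as follows, labelled as in [1].

- **(A1)** Each $\mathbf x^n\in\mathbb R^{M_x}$ is $L$-sparse.
- **(A2)** $\mathbf s_0\in\mathbb R^{M_{s_0}}$.
- **(A3)** If $X_n=G\bar X_n$ for all $n$, where $\bar{\mathbf x}^n\in\mathbb R^{M_x}$ and $G$ is a non-constant real rational function, then $\|\bar{\mathbf x}^n\|_0>L$ for some $n$.
- **(A3′)** The first and last entries of $\mathbf s_0$ are non-zero.

The sparse coprimeness condition (A3) needs a comment. In [1] it is phrased through decompositions $\mathbf x^n=\mathbf h_0*\bar{\mathbf x}^n$ with $\mathbf h_0$ of length greater than one, and it does not say whether that length must be finite. The proof there applies it to the ratio of a true filter to an alternative one. This ratio is rational in general, so we allow rational $G$. We also ask for $\|\bar{\mathbf x}^n\|_0>L$ only for some $n$, where [1] asks it for all $n$. The other reading, with $G$ a non-constant polynomial and the conclusion required for all $n$, will be called **(A3-FIR)**.

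Each output is convolved with a known filter $\mathbf h\in\mathbb R^{M_h}$, where $M_h\ge M_y$, and the $K=M_h-M_y+1$ samples with full overlap are kept. Let $\mathbf T_h(r)$ be the Toeplitz matrix with entries
$$\mathbf T_h(r)[m,i]=\mathbf h[r-1+m-i],\qquad 0\le m\le M_h-r,\quad 0\le i<r.$$
Define two matrices by
$$
\begin{aligned}
\mathbf A_1\mathbf x&=\mathbf T_h(M_y)(\mathbf s_0*\mathbf x), &&\mathbf x\in\mathbb R^{M_x},\\
\mathbf A_2\mathbf q&=\mathbf T_h(M_y+M_x-1)(\mathbf s_0*\mathbf q), &&\mathbf q\in\mathbb R^{2M_x-1},
\end{aligned}
$$
the second when $K\ge M_x$. These are the matrices $\mathbf A_{(M_y,M_x)}$ and $\mathbf A_{(M_y+M_x-1,\,2M_x-1)}$ of [1]. The measurements are $\bar{\mathbf z}^n=\mathbf A_1\mathbf x^n$. They are *compressed* if $K<M_y$.

An *alternative solution* is any $(\hat{\mathbf s}_0,\{\hat{\mathbf x}^n\})$ that satisfies (A1) and (A2) and gives the same measurements. The filters are *identifiable* if every alternative solution has $\hat{\mathbf x}^n=c\,\mathbf x^n$ for all $n$, with a common constant $c\ne0$. As in [2, Section IV-A], a statement of non-identifiability for the problem means that some admissible filters are not identifiable.

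## III. Time-Domain Theoretical Guarantees for Compressed S-MBD

Define a linear functional on polynomials of degree less than $M_h$ by
$$\ell(t^k)=\mathbf h[M_h-1-k].$$
This is the classical moment functional [4] of the reversed filter. With $j=M_h-r-m$ we have $\mathbf T_h(r)[m,i]=\ell(t^{i+j})$. Thus $\mathbf T_h(r)\mathbf v$ lists the numbers $\ell(t^jV)$, $0\le j\le M_h-r$, in reverse order. By linearity, two solutions give the same measurements exactly when
$$\ell(PSX_n)=\ell(P\hat S\hat X_n)\quad\text{for all } n \text{ and all polynomials } P \text{ with } \deg P<K. \tag{1}$$
Likewise,
$$\mathbf A_2\mathbf q=\mathbf 0\iff \ell(t^jSQ)=0\quad\text{for }0\le j\le K-M_x. \tag{2}$$

**Theorem 1 (Identifiability of the sparse filters).** *Assume (A1), (A2), and $N\ge2$.*

1. *(Necessary) If $\operatorname{Spark}(\mathbf A_1)\le2L$, then some filters satisfying (A1) are not identifiable.*
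2. *(Sufficient) If $\operatorname{Spark}(\mathbf A_2)>2L^2$ and (A3) holds, then the filters are identifiable.*
3. *(Compression) Let $L<\min\big(\sqrt{M_{s_0}/2},\sqrt{M_x}\big)$ and $K_0=2L^2+M_x-1$. The conditions $\operatorname{Spark}(\mathbf A_1)>2L$ and $\operatorname{Spark}(\mathbf A_2)>2L^2$ require $K\ge2L$ and $K\ge K_0$, respectively, and $2L\le K_0<M_y$.*

*Proof.* *Necessary Conditions:* Write a non-zero $2L$-sparse null vector of $\mathbf A_1$ as $\mathbf u-\mathbf v$, with $\mathbf u$ and $\mathbf v$ both $L$-sparse. With the source $S$, the filters $(U,1,\dots,1)$ and $(V,1,\dots,1)$ give the same measurements. They are not proportional, since $U\neq V$.

*Sufficient Conditions:* Take an alternative solution, two channels $m,n$, and $0\le j\le K-M_x$. The polynomials $t^j\hat X_n$ and $t^j\hat X_m$ have degree less than $K$, so two applications of (1) give
$$\boxed{\ \ell(t^jSX_m\hat X_n)=\ell(t^j\hat S\hat X_m\hat X_n)=\ell(t^jSX_n\hat X_m).\ } \tag{3}$$
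By (2), $\mathbf A_2$ annihilates $X_m\hat X_n-X_n\hat X_m$. This polynomial has at most $2L^2$ terms, so
$$X_m\hat X_n=X_n\hat X_m. \tag{4}$$
Since (A3) rules out all filters being zero, we may fix $m$ with $X_m\ne0$. The spark condition and (2), with $Q=X_m$, show that channel $m$ has a non-zero measurement. Hence $\hat X_m\ne0$. Now (4) reads $X_n=G\hat X_n$ for all $n$, with $G=X_m/\hat X_m\neq0$. All the $\hat X_n$ are $L$-sparse, so $G$ is constant by (A3).

*Compressed Measurements:* The matrices $\mathbf A_1$ and $\mathbf A_2$ have $M_x\ge L^2+1\ge2L$ and $2M_x-1>2L^2$ columns. The spark conditions therefore force their ranks to be at least $2L$ and $2L^2$. They have $K$ and $K-M_x+1$ rows, which gives the two bounds on $K$. Finally, $K_0\geq 2L^2\geq 2L$ and $M_y-K_0=M_{s_0}-2L^2>0$. ∎

Part 3 is the sense in which [1] shows the measurements to be compressed. Lemma 1 in the Appendix adds that both bounds on $K$ are attained for every non-zero source.

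Compared with the proof in [1], identity (3) replaces both the passage to full convolutions and the imported cross-relation. Compared with [2], no Fourier samples or universal sampling sets appear. Parts 1 and 2 need no upper bound on $L$, and the alternative solution need not satisfy (A3).

The proof also covers the usual forms of coprimeness, which are easier to check than (A3). Suppose that $X_n=G\hat X_n$ for all $n$, and write $G=U/V$ in lowest terms. Then $U$ divides every $X_n$ and $V$ divides every $\hat X_n$. This has two consequences.

- If the $X_n$ have no common complex root and one of them has degree $M_x-1$, then $U$ is constant, and comparing degrees shows that $V$ is constant. Such filters therefore satisfy (A3).
- If, as in [2], neither the true nor the alternative filters have a common non-zero root, then $U$ and $V$ are monomials. The spark condition then determines the filters up to scale and shift, without (A3).

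## IV. Limits of the Guarantees

### A. Assumptions (A3′) and (A3-FIR) are not sufficient

According to [1, Theorem 1], (A3′) may replace (A3) in part 2. The following example refutes this, even if both solutions must satisfy both (A3′) and (A3-FIR). It uses the familiar ambiguity of moving a factor between the source and the filters; see [2, Section II-C], and [5] for single-channel examples.

**Example 1.** Let $N=2$, $L=4$, $M_x=17$, and $M_{s_0}=33$, so that the bound on $L$ in part 3 holds. Put
$$U_1=1+t-t^2+t^3+t^4,\qquad U_2=t^{11}(1-t-t^2-t^3+t^4),$$
and define $X_n=(1-t)U_n$ and $\hat X_n=(1+t)U_n$. Explicitly,
$$
\begin{aligned}
X_1&=1-2t^2+2t^3-t^5, & X_2&=t^{11}(1-2t+2t^4-t^5),\\
\hat X_1&=1+2t+2t^4+t^5, & \hat X_2&=t^{11}(1-2t^2-2t^3+t^5).
\end{aligned}
$$
Both pairs satisfy (A1), and they are not related by scaling or shifting. The sources
$$S=(1+t)(1+t^{31}),\qquad \hat S=(1-t)(1+t^{31})$$
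satisfy (A2) and (A3′).

A common root of $U_1$ and $U_2$ would be non-zero and would annihilate $U_1-t^{-11}U_2=2t(1+t^2)$. Since $U_1(\pm\mathrm i)=3$, there is none. Up to scale, the only non-constant common divisors of the two pairs are therefore $1-t$ and $1+t$, respectively. The quotients $U_1$ and $U_2$ have five terms each, so both pairs satisfy (A3-FIR).

Nevertheless, $SX_n=\hat S\hat X_n$ for $n=1,2$. The two solutions thus give the same measurements for every $\mathbf h$. Lemma 1, with nodes $1,\dots,32$, supplies an $\mathbf h$ for which $\operatorname{Spark}(\mathbf A_2)>2L^2$ and $K=48<49=M_y$.

### B. Assumption (A3) cannot be weakened

The next result shows that no condition on the source can compensate for a failure of (A3).

**Theorem 2 (Converse).** *Let $2L^2<M_{s_0}$ and $K\ge 2L^2+M_x-1$. Take any non-zero source satisfying (A2), and any filters satisfying (A1) but not (A3). Then there is a real compression filter for which $\operatorname{Spark}(\mathbf A_2)>2L^2$ and the filters are not identifiable. The alternative source can be chosen to satisfy (A3′).*

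*Proof.* There are a rational function $G$ and filters $\hat X_n$ satisfying (A1) such that $X_n=G\hat X_n$ for all $n$ and $(\hat X_n)_n$ is not a scalar multiple of $(X_n)_n$. If some $X_n$ is non-zero, this follows from the failure of (A3). Otherwise take $G=0$ and $\hat X_n=1$.

Let $p=2L^2$. Choose distinct positive numbers $r_1,\dots,r_p$ that are neither roots of $S$ nor poles of $G$. The filter of Lemma 1 satisfies the spark condition and has $\ell(P)=\sum_iP(r_i)$.

Let $R$ be the polynomial of degree less than $p$ with $R(r_i)=S(r_i)G(r_i)$ for all $i$, and put
$$\hat S=R+cW,\qquad W=(1+t)^{M_{s_0}-1-p}\prod_{i=1}^p(t-r_i). \tag{5}$$
Since $W$ has degree $M_{s_0}-1$ and $W(0)\ne0$, the source $\hat S$ satisfies (A2) and (A3′) for large $c$. The polynomials $\hat S\hat X_n$ and $SX_n$ agree at every $r_i$, so (1) holds. ∎

Thus, in the parameter range of [1] and for any non-zero source, the filters are identifiable for every $\mathbf h$ meeting the sufficient spark condition if and only if (A3) holds.

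The same construction shows why the passage to full convolutions in [1] fails. Take any non-zero sparse filters, the compression filter of Lemma 1 with $p=2L^2$, and $W$ as in (5). The sources $S$ and $S+W$ give equal measurements but different full convolutions. In particular, the spark condition does not determine the source, even under (A3).

### C. The necessary condition is a worst-case statement

The proof in [1] asserts that every choice of filters is ambiguous when $\operatorname{Spark}(\mathbf A_1)\le2L$. This stronger reading of part 1 is false.

**Example 2.** Let $N=3$, $L=1$, $M_x=5$, $M_{s_0}=4$, $K=7$, and $S=1$. Choose $\mathbf h$ so that
$$\big(\ell(t^k)\big)_{k=0}^{10}=(2,0,1,0,1,0,1,0,1,0,2).$$
Then $\mathbf A_1$ annihilates $t-t^3$, so $\operatorname{Spark}(\mathbf A_1)\le2L$. In reverse order, the measurements of the filters $(1,t^2,t^4)$ are
$$\mathbf w_1=(2,0,1,0,1,0,1),\quad \mathbf w_2=(1,0,1,0,1,0,1),\quad \mathbf w_3=(1,0,1,0,1,0,2).$$

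An alternative solution has $\hat X_n=c_nt^{k_n}$ with $c_n\ne0$ and $0\le k_n\le4$. With $b_k=\ell(t^k\hat S)$, it satisfies $\mathbf w_n=c_n(b_{k_n},\dots,b_{k_n+6})$. Each of these windows contains $b_4$, so the zero patterns force the $k_n$ to have equal parity.

If $k_1\ge k_2$, then $(2,0,1)$ would be proportional to three consecutive entries of $\mathbf w_2$, which it is not. The block $(1,0,2)$ excludes $k_3\le k_2$ in the same way. Hence $(k_1,k_2,k_3)=(0,2,4)$, and then $c_nb_4=1$ for all $n$. These filters are identifiable.

## V. Conclusion

Once the compression filter is written as a linear functional, the cross-relation follows from the retained samples in one line, and the spark condition turns it into a polynomial identity. This proves the theorem of [1] under sparse coprimeness with rational factors. That assumption is the weakest possible. Neither its finite-length version nor a condition on the endpoints of the source can replace it.

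## Appendix

We construct compression filters that meet the spark conditions with the fewest possible measurements. They are analogues of the D-SoS filter of [2] and [1, Appendix], with positive real nodes in place of nodes on the unit circle. We use a standard consequence of Descartes' rule of signs: a non-zero real polynomial with at most $p$ terms has at most $p-1$ positive roots.

**Lemma 1.** *Let $r_1,\dots,r_p$ be distinct positive numbers with $S(r_i)\ne0$, and let*
$$\mathbf h[m]=\sum_{i=1}^p r_i^{\,M_h-1-m},\qquad 0\le m<M_h.$$
*Then $\ell(P)=\sum_iP(r_i)$. Moreover, $\operatorname{Spark}(\mathbf A_1)>p$ if $K\ge p$, and $\operatorname{Spark}(\mathbf A_2)>p$ if $K\ge p+M_x-1$.*

*Proof.* The formula for $\ell$ holds on monomials, and hence in general. In either case, a $p$-sparse null vector $\mathbf q$ satisfies
$$\sum_{i=1}^p r_i^{\,j}S(r_i)Q(r_i)=0,\qquad 0\le j<p.$$
The Vandermonde matrix $(r_i^{\,j})$ is invertible and $S(r_i)\neq0$, so $Q(r_i)=0$ for all $i$. Descartes' rule gives $Q=0$. ∎
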